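\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\nY}{\tilde Y}
\newcommand{\nM}{\widetilde M}
\newcommand{\nG}{\widetilde G}

\title{Which $f$-divergences are Robust to Which Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when label noise leaves unchanged the maximizers of the $f$-mutual information between predictions and labels. Wei and Liu (2021) gave sufficient conditions. We give a necessary and sufficient one for every transition matrix and class prior, with no smoothness assumption on $f$: the noise must shrink the divergence from the prior by a constant factor. Otherwise the optimum moves for some data distribution, even when all classifiers are allowed. With three or more classes we classify the solutions, which form four families. If the prior is unrestricted, only Total Variation under uniform off-diagonal noise remains. With two classes, exactly the divergences $|v-1|^\alpha$, $\alpha\ge1$, are robust for all priors. We also compute the exact approximation factor of Total Variation under any invertible noise, and show that with three or more classes no $f$-divergence has a better one.
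\end{abstract}

\section{Introduction}

Noise rates are hard to estimate, so one would like training objectives whose optimum does not depend on them. \citet{wei2021} proposed the family of objectives
\begin{equation}\label{eq:obj}
M_f(h):=D_f\left(P_{h\times Y}\,\|\,Q_{h\times Y}\right),
\end{equation}
where $P_{h\times Y}$ is the joint law of the prediction $h(X)$ and the label $Y\in\{1,\dots,K\}$, and $Q_{h\times Y}$ is the product of its marginals. For uniform off-diagonal noise, they split the noisy variational objective into a multiple of the clean one and a bias term. Their main robustness result (Theorem 6) says that the maximizer over a hypothesis space $\HH$ is preserved if the bias is constant, or is largest at the clean optimum. They deduce that Total Variation (TV) is robust for every $\HH$ (Theorem 7). For other divergences, their guarantee concerns two balanced classes, symmetric noise, and a special hypothesis space defined through the clean optimum (Theorem 8).

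These results leave open whether another divergence has a guarantee as strong as that of TV, whether other noise patterns are tolerated, and how much is lost when robustness fails. We answer all three questions. Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for robustness over all distributions with a given class prior. When it fails, there is a distribution on $K+1$ feature points for which no classifier is optimal for both the clean and the noisy labels (Theorem~\ref{thm:crit}).
\item For $K\ge3$ we classify all robust triples of divergence, prior and transition matrix (Theorem~\ref{thm:main}, our main result). Some involve noise that TV does not tolerate. For every $K\ge2$ we classify the pairs of divergence and transition matrix that are robust for all priors (Theorem~\ref{thm:free}).
\item For every invertible transition matrix we find the exact fraction of the clean objective that TV is guaranteed to retain. For $K\ge3$ this is the best guarantee of any $f$-divergence, and for differentiable $f$ the guarantee is zero (Theorem~\ref{thm:ratio}).
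\end{itemize}

\subsection{Related works}

Objectives that need no noise rates include symmetric losses \citep{ghosh2017}, the balanced error \citep{menon2015} and peer loss \citep{liu2020}. \citet{novello2025} extend the bias decomposition of \citet{wei2021} to a different family of $f$-divergence objectives, which estimate the posterior, and prove that the resulting predictions tolerate symmetric noise. For two classes, \citet{ghosh2016} show that symmetric noise rescales the Gini gain, which is a multiple of \eqref{eq:obj} for Pearson $\chi^2$. They also give an example in which noise reverses a comparison of entropy gains. The sufficiency parts of our theorems are short calculations of this kind. The work lies in proving that the lists are complete.

Determinant-based mutual information \citep{xu2019} is robust to every invertible noise, but it is not of the form \eqref{eq:obj}. \citet{chen2025} characterize the Gram determinant score by the invariance of its rankings across all channels. We assume robustness to a single channel and recover the form of both the objective and the channel.

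\citet{nguyen2009} and \citet{duchi2018} showed that losses which select the same quantizers have affinely related generalized entropies. Theorem~\ref{thm:crit} follows their idea of turning agreement of optimizers into an identity. Their hypothesis ranges over arbitrary families of quantizers with arbitrary output sets. Ours concerns one prior and only the optimum over all $K$-valued classifiers, and needs a different proof. Constant-factor contraction appears as an assumption in the peer prediction work of \citet{yu2026}, who verify it for correlated agreement under mixing and for the determinant. Our proofs borrow two classical tools: differentiation of identities between ridge functions \citep{diaconis1984,pinkus2015}, and Karamata's argument for regular variation \citep{bingham1987}.

\section{Robustness of learning with $f$-divergence}

Let $f$ be convex and finite on $(0,\infty)$, with $f(1)=0$ and $f(0):=f(0+)$, possibly infinite. We assume that $f$ is not affine on any neighborhood of $1$. This is the usual condition for $D_f(P\|Q)=\sum Q\,f(P/Q)$ to vanish only at $P=Q$. Adding a multiple of $v-1$ to $f(v)$ does not change $D_f$, so we work with
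\[
F(u):=f(1+u)-\tfrac12\big(f'_+(1)+f'_-(1)\big)u,\qquad a:=\tfrac12\big(f'_+(1)-f'_-(1)\big)\ge0 .
\]
Then $F(u)\ge a|u|$, and $F(u)=a|u|+o(u)$ as $u\to0$. Moreover, $F$ is positive throughout at least one of $(-1,0)$ and $(0,\infty)$. TV has $F(u)=|u|/2$, and Pearson $\chi^2$ has $F(u)=u^2$.

Probability vectors are rows, and $\one$ is the column of ones. The prior $p_y=\P(Y=y)$ has positive entries. The noisy label satisfies $\P(\nY=j\mid Y=y,X)=T_{yj}$ for a $K\times K$ transition matrix $T$, so its law is $q:=pT$. We write $\nM_f(h)$ for \eqref{eq:obj} with $\nY$ in place of $Y$.

\begin{definition}
$D_f$ is \emph{$(p,T)$-robust} if $\argmax_{h\in\HH}M_f(h)=\argmax_{h\in\HH}\nM_f(h)$ for every distribution of $(X,Y)$ with prior $p$ and every hypothesis space $\HH$. It is \emph{$T$-robust} if this holds for every $p$.
\end{definition}

\paragraph{Two trivial cases} If $T$ is a permutation matrix, every $D_f$ is robust. If $T$ is singular, none is. Indeed, take a small $z\ne0$ with $zT=0$, so that $z\one=zT\one=0$, and two equally likely feature points with posteriors $p\pm z$. A constant classifier then maximizes $\nM_f\equiv0$ but not $M_f$. \emph{From now on, $T$ is invertible and is not a permutation matrix.}

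\paragraph{Uniform off-diagonal noise} Following \citet{wei2021}, we give this name to the matrices
\begin{equation}\label{eq:uod}
T=\lambda I+\one e,\qquad e=(e_1,\dots,e_K),\qquad \lambda=1-\textstyle\sum_je_j .
\end{equation}
We allow $\lambda<0$. Permuting the columns of $T$ only renames the noisy labels and leaves $\nM_f$ unchanged.

\section{Divergence contraction with noisy labels}

Let $V=\{z\in\R^K:z\one=0\}$, and let $\Omega$ be the set of $z\in V$ for which $p+z$ has positive entries. Define
\[
\Phi(z):=\sum_yp_yF\Big(\frac{z_y}{p_y}\Big)=D_f(p+z\|p),\qquad
\Psi(z):=\sum_jq_jF\Big(\frac{(zT)_j}{q_j}\Big)=D_f\big((p+z)T\|q\big).
\]
Both functions are finite and convex on $\Omega$ and vanish only at $0$. With $z^{(i)}:=\P(Y=\cdot\mid h(X)=i)-p$,
\begin{equation}\label{eq:rep}
M_f(h)=\sum_i\P(h(X)=i)\,\Phi(z^{(i)}),\qquad \nM_f(h)=\sum_i\P(h(X)=i)\,\Psi(z^{(i)}).
\end{equation}

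\begin{theorem}\label{thm:crit}
For every $K\ge2$, the following are equivalent.
\begin{enumerate}
\item[(a)] $D_f$ is $(p,T)$-robust.
\item[(b)] For every distribution with prior $p$ on $K+1$ feature points, some classifier maximizes both $M_f$ and $\nM_f$ among all classifiers.
\item[(c)] There is a constant $c>0$ such that
\begin{equation}\label{eq:E}
\Psi(z)=c\,\Phi(z)\qquad\text{for all }z\in\Omega .
\end{equation}
\end{enumerate}
\end{theorem}

Condition (b) allows every classifier and breaks ties in the learner's favor. It still forces $\nM_f=cM_f$. Hence none of the failures of robustness below can be blamed on a poorly chosen hypothesis space. All proofs are in the Appendix.

\section{Which $D_f$ are robust}

\subsection{A given class prior}

As $z$ ranges over $\Omega$, the argument $z_y/p_y$ ranges over $J_y:=(-1,1/p_y-1)$. Let $J$ be the largest of these intervals, which belongs to a rarest class. Each $(zT)_j/q_j$ is a convex combination of the $z_y/p_y$, so only the values of $F$ on $J$ matter.

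\begin{theorem}\label{thm:main}
Let $K\ge3$. Then $D_f$ is $(p,T)$-robust if and only if, after a permutation of the columns of $T$, one of the following holds. Here $b$ and $c$ denote positive constants.
\begin{enumerate}
\item[(I)] $a>0$, $T=\lambda I+\one e$, and $F(u)=a|u|$ on $J_y$ for every $y$ with $e_y>0$.
\item[(II)] $a=0$, $T=\lambda I+(1-\lambda)\one p$, and $F(\lambda u)=cF(u)$ on $J$.
\item[(III)] $F(u)=bu^2$ on $J$, and $T\diag(q)^{-1}T^\top=c\,\diag(p)^{-1}+(1-c)\one\one^\top$.
\item[(IV)] $K=3$, $F(u)=bu^4$ on $J$, and $\sum_j(zT)_j^4/q_j^3=c\sum_yz_y^4/p_y^3$ as polynomials on $V$.
\end{enumerate}
\end{theorem}

Family (I) is the TV result of \citet{wei2021}, with the exact range on which $f$ must agree with TV. In family (II) the noise is uniform off-diagonal and preserves the prior, as with symmetric noise on balanced classes. Every power $F(u)=|u|^\alpha$ with $\alpha>1$ qualifies.

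\paragraph{Noise that TV does not tolerate} Take three balanced classes and flip $y$ to $y+1\pmod 3$ with probability $\epsilon\in(0,1/2)$. Each column of $T$ has three distinct entries, so TV is not robust. On $V$, however, $\|zT\|_2^2=(1-3\epsilon+3\epsilon^2)\|z\|_2^2$ and $\sum_yz_y^4=\frac12\|z\|_2^4$. Thus Pearson $\chi^2$ is robust by (III), and $f(v)=(v-1)^4$ is robust by (IV). For any number of balanced classes, (III) includes every doubly stochastic $T$ that acts on $V$ as a nonzero multiple of an orthogonal map.

\paragraph{Divergences that are never robust} The other six divergences studied by \citet{wei2021} fail in every setting, including two balanced classes with arbitrarily small symmetric noise.

\begin{corollary}\label{cor:never}
Let $K\ge2$. If $f$ is $C^4$ near $1$ and $f''(1),f'''(1),f''''(1)$ are all nonzero, then $D_f$ is not $(p,T)$-robust for any $p$ and $T$. This covers KL, reverse KL, Jensen-Shannon, squared Hellinger, Neyman $\chi^2$ and Jeffrey.
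\end{corollary}

\subsection{An arbitrary class prior}

A learner who sees only noisy labels usually does not know $p$. This makes $T$-robustness the natural requirement.

\begin{theorem}\label{thm:free}
Fix a single transition matrix $T$.
\begin{enumerate}
\item[(a)] For $K=2$, $D_f$ is $T$-robust if and only if $F(u)=b|u|^\alpha$ for some $b>0$ and $\alpha\ge1$.
\item[(b)] For $K\ge3$, $D_f$ is $T$-robust if and only if $D_f$ is a positive multiple of TV and $T$ is uniform off-diagonal up to a permutation of its columns.
\end{enumerate}
\end{theorem}

The divergences in (a) are the $\chi^\alpha$-divergences of \citet{vajda1973}. With two classes, each of them has the full guarantee of TV: any prior, asymmetric noise, and any hypothesis space. Table~\ref{tab} collects the conclusions.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\hline
Divergence & $K=2$ & $K\ge3$ (up to a column permutation)\\
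\hline
Total Variation & always & $T=\lambda I+\one e$\\
Pearson $\chi^2$ & always & the matrix identity in (III)\\
$|v-1|^\alpha$, $\alpha>1$, $\alpha\ne2$ & always & $T=\lambda I+(1-\lambda)\one p$, or case (IV)\\
The divergences in Corollary~\ref{cor:never} & never & never\\
\hline
\end{tabular}
\caption{Exact conditions for $(p,T)$-robustness when $T$ is invertible and not a permutation.}
\label{tab}
\end{table}

\section{How much is lost when $D_f$ is not robust?}

Define
\[
\rho_f(p,T):=\inf\left\{\frac{M_f(\tilde h)}{M_f(h)}\;:\;\nM_f(\tilde h)\ge\nM_f(h),\ 0<M_f(h)<\infty\right\},\qquad \rho_f(T):=\inf_p\rho_f(p,T).
\]
The first infimum runs over all distributions with prior $p$ and all pairs of classifiers. So $\rho_f$ is the largest fraction of the clean objective that a noisy maximizer is guaranteed to retain in every hypothesis space. For a matrix $A$ with rows $A_y$, let $\tau(A):=\frac12\max_{y,y'}\|A_y-A_{y'}\|_1$ be the coefficient of \citet{dobrushin1956}.

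\begin{theorem}\label{thm:ratio}
For every $K\ge2$ and every $p$,
\[
\rho_{\rm TV}(p,T)=\frac1{\tau(T)\,\tau(T^{-1})}.
\]
If $f$ is not differentiable at $1$, then $\rho_f(p,T)\le\rho_{\rm TV}(p,T)$. If $f$ is differentiable at $1$ and $K\ge3$, then $\rho_f(T)=0$. Consequently, for $K\ge3$ and every $T$, TV maximizes $\rho_f(T)$ over all $f$.
\end{theorem}

The value $0$ is approached as one class becomes rare, and this happens however close $T$ is to the identity.

\paragraph{Sparse noise} In the sparse model of \citet{wei2021}, the classes are divided into pairs. Labels flip within each pair at rate $\epsilon_1$ in one direction and $\epsilon_2$ in the other, where $0<\epsilon_1+\epsilon_2<1$.

\begin{corollary}\label{cor:sparse}
Under sparse noise with $K\ge4$, no $D_f$ is $(p,T)$-robust for any $p$, and
\[
\max_f\rho_f(T)=\rho_{\rm TV}(T)=\frac{1-\epsilon_1-\epsilon_2}{1+|\epsilon_1-\epsilon_2|}.
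\]
\end{corollary}

This corrects the sparse extension in the appendix of \citet[Theorem 9]{wei2021}, which for TV would give $\nM_f=(1-\epsilon_1-\epsilon_2)M_f$. A classifier that outputs the pair containing $Y$ has $\nM_f=M_f>0$. Their decomposition for uniform off-diagonal noise is unaffected. They report weak empirical results under high sparse noise. For their two 10-class matrices of this type, the factor above is $1/7$ and $1/15$.

\section{Conclusion}

Maximizing an $f$-divergence is robust to label noise exactly when the noise contracts the divergence from the prior by a constant factor. We classified the solutions for every prior when $K\ge3$, and the solutions valid for all priors when $K\ge2$. For two classes and one fixed prior, \eqref{eq:E} is an exact test in one variable, but we have not listed its solutions in closed form. Our statements concern population objectives and the worst case over distributions. A divergence outside our lists may still do well on a particular dataset.

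\appendix
\section{Proofs and auxiliary lemmas}

\subsection{Notation and matched classes}

Let $\delta_y$ be the standard basis vectors. Put $S(u):=F(u)/|u|$ for $u\neq0$ and $S(0):=a$. Then $S$ is continuous on $(-1,\infty)$, and convexity gives $S(su)\le S(u)$ for $s\in[0,1]$. As $z\to0$,
\begin{equation}\label{eq:local}
\Phi(z)=a\|z\|_1+o(\|z\|_1),\qquad\Psi(z)=a\|zT\|_1+o(\|z\|_1).
\end{equation}
Put $G_0(z):=\Phi(z)+a\|z\|_1$ and $\nG_0(z):=\Psi(z)+a\|zT\|_1$. Suppose a two-valued classifier $h$ has one output of probability $s$ with posterior $p+z$, where $z\in\Omega$. Its other output has posterior $p-sz/(1-s)$. By \eqref{eq:rep} and \eqref{eq:local},
\begin{equation}\label{eq:rare}
M_f(h)=sG_0(z)+o(s),\qquad\nM_f(h)=s\nG_0(z)+o(s)\qquad(s\to0).
\end{equation}

Define linear forms on $V$ by $m_y(z):=z_y/p_y$ and $\ell_j(z):=(zT)_j/q_j$. We say that $y$ is \emph{matched} to $j$ if $\ell_j=\mu m_y$ on $V$ for some $\mu$. For $K\ge3$ the $m_y$ are nonzero and pairwise non-proportional. So are the $\ell_j$, because $z\mapsto zT$ is a bijection of $V$. Each index then has at most one match.

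\begin{lemma}\label{lem:match}
Let $K\ge3$.
\begin{enumerate}
\item[(a)] If every $y$, or equivalently every $j$, is matched, then a unique column permutation puts $T$ in the form \eqref{eq:uod}.
\item[(b)] If $\ell_j=\mu m_y$, then the entries of column $j$ outside row $y$ have a common value $\gamma$. If $\gamma=0$, then $\mu=1$. If $\gamma>0$, and either $\mu>0$ or $p_y\le1/3$, then $|\mu|<1$ and $\mu J_y\subseteq J_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the form \eqref{eq:uod} each $y$ is matched to itself, which determines the permutation. After applying it, $(zT)_y=\lambda_yz_y$ on $V$. Since $\sum_y\lambda_yz_y=0$ on $V$, all $\lambda_y$ have one value $\lambda$. So $T-\lambda I$ annihilates $V$ and has identical rows.

(b) On $V$ we have $(zT)_j=\beta z_y$ with $\beta=\mu q_j/p_y$. Hence the entries of column $j$ are $\gamma$ outside row $y$ and $\beta+\gamma$ in row $y$, for some $\gamma\geq0$. Thus $\mu=\beta p_y/(\beta p_y+\gamma)$, which settles the cases $\gamma=0$ and $\mu>0$. If $\mu<0$ and $p_y\le1/3$, then $\gamma\ge|\beta|$, so $|\mu|\le p_y/(1-p_y)\le1/2$. As $|u|<(1-p_y)/p_y$ on $J_y$, we get $\mu J_y\subseteq(-1,1)\subseteq J_y$.
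\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}: robustness forces exact contraction}

The functions $\Phi$ and $\Psi$ are continuous from the closure of $\Omega$ to $[0,\infty]$. So (c) and \eqref{eq:rep} give $\nM_f=cM_f$, and hence (a). Clearly (a) implies (b). We assume (b) in the rest of this subsection and prove (c).

Take points $z^1,\dots,z^{K+1}\in\Omega$ with positive weights $\omega_n$ such that $\sum\omega_n=1$ and $\sum\omega_nz^n=0$. They define a distribution with prior $p$, in which feature $n$ has probability $\omega_n$ and posterior $p+z^n$. A classifier partitions the points into at most $K$ cells. By convexity, refining a partition decreases neither objective. So some common maximizer has exactly $K$ cells, which means that it merges one pair. The cost of merging $n$ and $n'$ under $\Phi$ is
\[
\omega_n\Phi(z^n)+\omega_{n'}\Phi(z^{n'})-(\omega_n+\omega_{n'})\,\Phi\Big(\frac{\omega_nz^n+\omega_{n'}z^{n'}}{\omega_n+\omega_{n'}}\Big).
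\]
It is nonnegative, is unchanged by adding an affine function to $\Phi$, and vanishes exactly when $\Phi$ is affine on the segment $[z^n,z^{n'}]$. Condition (b) says that \emph{some merge is cheapest under both $\Phi$ and $\Psi$}.

Call two functions $G,\nG$ on $\Omega$ \emph{compatible} if there are no $z,z'\in\Omega$ and $\theta\in(0,1)$ such that, with $\bar z=\theta z+(1-\theta)z'$,
\begin{equation}\label{eq:conflict}
\theta G(z)>\max\{(1-\theta)G(z'),\,G(\bar z)\}\quad\text{and}\quad(1-\theta)\nG(z')>\max\{\theta\nG(z),\,\nG(\bar z)\}.
\end{equation}
Since the inequalities are strict, compatibility passes to pointwise limits.

\begin{lemma}\label{lem:ratio}
Let $G,\nG\ge0$ be continuous and compatible, with $G(sz)\le sG(z)$ and $\nG(sz)\le s\nG(z)$ for $s\in[0,1]$. Suppose both are positive at $z^0\in\Omega$ and at $z'=-tz^0\in\Omega$, where $t>0$. Then $\nG(z)/G(z)=\nG(z')/G(z')$ for all $z$ in a neighborhood of $z^0$.
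\end{lemma}

\begin{proof}
For $z=z^0$ and $\theta\in(0,1)$, either $\bar z=sz$ with $0\le s<\theta$, or $\bar z=sz'$ with $0\le s<1-\theta$. Hence
\begin{equation}\label{eq:third}
G(\bar z)<\max\{\theta G(z),(1-\theta)G(z')\},\quad\text{and likewise for }\nG .
\end{equation}
Consider the thresholds $G(z')/(G(z)+G(z'))$ and $\nG(z')/(\nG(z)+\nG(z'))$. Choose a compact interval $\Theta\subset(0,1)$ whose interior contains both when $z=z^0$. By continuity and compactness, for $z$ near $z^0$ both thresholds stay in $\Theta$ and \eqref{eq:third} holds for all $\theta\in\Theta$. If the thresholds differed, a $\theta$ strictly between them would give \eqref{eq:conflict}, possibly after exchanging $(z,\theta)$ with $(z',1-\theta)$. So they are equal.
\end{proof}

To obtain compatible pairs, we occupy $K-1$ cells with heavy points and let two light points compete for the last cell.

\begin{lemma}\label{lem:anchor}
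Let $K\geq3$, and let $d^1,\dots,d^{K-1}\in\Omega$ have mean zero under some positive probability weights $\omega_k$. Suppose $\Phi$ and $\Psi$ are differentiable at each $d^k$, with tangent affine functions $L_k$ and $\tilde L_k$. Suppose also that neither is affine on any segment $[d^k,d^l]$, $k\ne l$. Then $G=\Phi-\max_kL_k$ and $\nG=\Psi-\max_k\tilde L_k$ are compatible.
\end{lemma}

\begin{proof}
Suppose \eqref{eq:conflict} holds. For small $r>0$, give $z$ weight $r\theta$, give $z'$ weight $r(1-\theta)$, and give the heavy point $d^k-r\bar z/(1-r)$ weight $(1-r)\omega_k$. The mean is zero. As $r\to0$, the costs under $\Phi$ are as follows.
\begin{itemize}
\item The cost of merging two heavy points has a positive limit.
\item Merging $z'$ with heavy point $k$ costs $r(1-\theta)(\Phi-L_k)(z')+o(r)$, because $\Phi-L_k=o(r)$ within distance $O(r)$ of $d^k$. The least of these costs is $r(1-\theta)G(z')+o(r)$.
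\item Likewise, the least cost of merging $z$ with a heavy point is $r\theta G(z)+o(r)$.
\item Merging $z$ with $z'$ costs at least $r[\theta G(z)+(1-\theta)G(z')-G(\bar z)]$, because $\Phi-G$ is convex.
\end{itemize}
For small $r$, the first inequality in \eqref{eq:conflict} shows that every cheapest merge under $\Phi$ joins $z'$ to a heavy point. The second shows in the same way that every cheapest merge under $\Psi$ joins $z$ to a heavy point. This contradicts (b).
\end{proof}

\paragraph{Case 1: $K=2$} Use the points $z$, $z'$ and $-r\bar z/(1-r)$, with weights $r\theta$, $r(1-\theta)$ and $1-r$. By \eqref{eq:rare}, the three two-cell partitions have clean values $r\theta G_0(z)$, $r(1-\theta)G_0(z')$ and $rG_0(\bar z)$, up to $o(r)$. The noisy values have $\nG_0$ in place of $G_0$. So $G_0$ and $\nG_0$ are compatible. Here $\Omega$ is an interval, and Lemma~\ref{lem:ratio} shows that $\nG_0/G_0$ agrees at any two points on opposite sides of $0$. Hence $\nG_0=cG_0$ for some $c>0$. If $a=0$, this is \eqref{eq:E}. If $a>0$, write $zT=\lambda z$ on the line $V$. Letting $z\to0$ gives $c=|\lambda|$, and subtracting $a|\lambda|\|z\|_1$ gives \eqref{eq:E}.

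\paragraph{Case 2: $K\ge3$ and $a=0$} Fix a nonzero $w\in V$. Since $F$ is differentiable at $0$ and outside a countable set, $\Phi$ and $\Psi$ are differentiable at $tw$ for all but countably many small $t$. The derivatives of $t\mapsto\Phi(tw)$ and $t\mapsto\Psi(tw)$ have the sign of $t$ and tend to $0$ with $t$. We can therefore successively choose arbitrarily small nonzero $t_1,\dots,t_{K-1}$, not all of one sign, at which each of the two derivatives takes $K-1$ distinct values. The points $d^k=t_kw$ satisfy the hypotheses of Lemma~\ref{lem:anchor}.

As $\max_k|t_k|\to0$, all $L_k$ and $\tilde L_k$ tend to $0$ pointwise. Thus $\Phi$ and $\Psi$ are compatible. By Lemma~\ref{lem:ratio}, $\Psi/\Phi$ is locally constant on $\Omega\setminus\{0\}$. This set is connected, so \eqref{eq:E} follows.

\paragraph{Case 3: $K\ge3$ and $a>0$} The coordinate hyperplanes cut $V$ into $2^K-2$ open convex cones, one for each nonconstant sign vector. We call them chambers. Note that $2^K-4\ge K-1$.

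We first show that every $j$ is matched. Otherwise some hyperplane $\ker\ell_j$ is not covered by the coordinate hyperplanes, so it meets a chamber $C$. Choose $z^1,z^2\in C$ with $\ell_j(z^1)>0>\ell_j(z^2)$. Choose $z^4,\dots,z^{K+1}$ in distinct chambers other than $\pm C$, each with weight $r$. Give $z^1,z^2,z^3$ equal shares of the remaining weight, and define $z^3$ so that the mean is zero. For small $r$, the point $z^3$ is close to $-z^1-z^2$ and lies in $-C$.

Under the function $z\mapsto\|z\|_1$, merging $z^1$ and $z^2$ is the only merge of cost zero. Under $z\mapsto\|zT\|_1$, its cost has a positive limit as $r\to0$, while the cost of merging $z^1$ and $z^4$ tends to $0$. Fix a small $r$ and multiply all points by a small $t>0$. By \eqref{eq:local}, merging the first two points is then uniquely cheapest under $\Phi$ and is not cheapest under $\Psi$. This contradicts (b). By Lemma~\ref{lem:match}(a), we may now assume $zT=\lambda z$ on $V$.

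Next, fix $z^0\in\Omega$ in a chamber $C$. Choose $K-1$ distinct chambers other than $\pm C$, with sign vectors $s^1,\dots,s^{K-1}$ and $s^2=-s^1$. Pick $d^k$ in these chambers with $\sum_kd^k=0$. To do so, take $d^3,\dots,d^{K-1}$ small relative to $d^1$ and solve for $d^2$. For all but countably many small $t>0$, the points $td^k$ satisfy the hypotheses of Lemma~\ref{lem:anchor}. Indeed, some coordinate changes sign along each connecting segment, so one convex summand of $\Phi$ and one of $\Psi$ has a kink there.

As $t\to0$, we have $L_k(z)\to a\langle s^k,z\rangle$ and $\tilde L_k(z)\to a|\lambda|\langle s^k,z\rangle$. With $\Lambda(z):=a\max_k\langle s^k,z\rangle$, the functions
\[
G=\Phi-\Lambda,\qquad\nG=\Psi-|\lambda|\Lambda
\]
are therefore compatible. The function $\Lambda$ is positively homogeneous, and $\Lambda(z)\le a\|z\|_1$ with strict inequality on $\pm C$. Also $\Phi(z)\ge a\|z\|_1$ and $\Psi(z)\ge a|\lambda|\|z\|_1$. So Lemma~\ref{lem:ratio} applies, and with \eqref{eq:local} it gives
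\[
\frac{\nG(z^0)}{G(z^0)}=\lim_{t\downarrow0}\frac{\nG(-tz^0)}{G(-tz^0)}=|\lambda| .
\]
Thus $\Psi(z^0)=|\lambda|\Phi(z^0)$. The union of the chambers is dense, so \eqref{eq:E} follows. \qed

\subsection{Ridge identities and moment identities}

The first lemma is the classical ridge function argument, in the form we need.

\begin{lemma}\label{lem:ridge}
Let $n_1,\dots,n_N$ be nonzero, pairwise non-proportional linear forms on $V$. Let $\phi_k$ be continuous on $n_k(\Omega)$, with $\sum_k\phi_k(n_k(z))=0$ on $\Omega$.
\begin{enumerate}
\item[(a)] Suppose $n_1$ is nonzero on each of $w^1,\dots,w^d\in V$, and every other $n_k$ vanishes on at least one of them. Then $\phi_1$ is a polynomial of degree less than $d$ on $n_1(\Omega)$.
\item[(b)] Each $\phi_k$ is a polynomial of degree at most $N-2$ on $n_k(\Omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply $\partial_{w^1}\cdots\partial_{w^d}$ in the sense of distributions. The terms with $k\ge2$ disappear, leaving a nonzero multiple of $\phi_1^{(d)}\circ n_1$. So $\phi_1^{(d)}=0$ on the interval $n_1(\Omega)$, proving (a). For (b), choose one vector in $\ker n_l\setminus\ker n_k$ for each $l\ne k$.
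\end{proof}

Identity \eqref{eq:E} reads $\sum_jq_jF(\ell_j)=c\sum_yp_yF(m_y)$. Suppose $F$ is $C^k$ near $0$ and $F^{(k)}(0)\ne0$, where $k\ge2$. Differentiating $k$ times at the origin along each line gives
\begin{equation}\tag{$\mathrm M_k$}
\sum_jq_j\ell_j(z)^k=c\sum_yp_ym_y(z)^k\qquad\text{for all }z\in V.
\end{equation}
The next lemma shows that these identities conflict when they share the constant $c$.

\begin{lemma}\label{lem:moment}
Suppose $(\mathrm M_2)$ holds with a constant $c>0$.
\begin{enumerate}
\item[(a)] $c\ne1$.
\item[(b)] If $K\ge3$, then $(\mathrm M_k)$ with this $c$ fails for every $k\ge3$.
\item[(c)] If $K=2$, then $(\mathrm M_3)$ and $(\mathrm M_4)$ do not both hold with this $c$.
\item[(d)] If the only nonzero entry of column $j$ is in row $y$, then $q_j\ne cp_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $g(y)=m_y(z)$, $z\in V$, are exactly those with $\E g(Y)=0$, and $\ell_j(z)=\E[g(Y)\mid\nY=j]$. So $(\mathrm M_k)$ says that $\E\big[\E[g(Y)\mid\nY]^k\big]=c\,\E[g(Y)^k]$ for all such $g$.

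(a) If $c=1$, every $g(Y)$ has zero conditional variance given $\nY$. Then each column of $T$ has one nonzero entry, so $T$ is a permutation matrix, which we excluded.

For the other parts, let $\xi=\xi(Y)\in\R^{K-1}$ list an orthonormal basis of the mean-zero functions of $Y$. Let $\zeta=\zeta(\nY):=c^{-1/2}\E[\xi\mid\nY]$. By $(\mathrm M_2)$, both vectors have mean zero and identity covariance. The square matrix with rows $\sqrt{p_y}\,(1,\xi(y))$ has orthonormal columns, and therefore orthonormal rows. The same holds for $\zeta$ and $q$. Thus
\begin{equation}\label{eq:gram}
\langle\xi(y),\xi(y')\rangle=\frac{1\{y=y'\}}{p_y}-1,\qquad\langle\zeta(j),\zeta(j')\rangle=\frac{1\{j=j'\}}{q_j}-1 .
\end{equation}
By polarization, $(\mathrm M_k)$ is equivalent to
\begin{equation}\label{eq:tensor}
\E\,\zeta^{\otimes k}=c^{1-k/2}\,\E\,\xi^{\otimes k}.
\end{equation}

(b) Let $\xi'=\xi(Y')$ be an independent copy of $\xi$, and put
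\[
W(\xi,\xi'):=\langle\xi,\xi'\rangle^{k-2}\big(\|\xi\|_2^2\|\xi'\|_2^2-\langle\xi,\xi'\rangle^2\big).
\]
The second factor vanishes when $Y=Y'$. When $Y\ne Y'$, the first factor is $(-1)^k$ by \eqref{eq:gram}. The identity covariance now gives
\[
\E W(\xi,\xi')=(-1)^k\big((K-1)^2-(K-1)\big)\ne0 .
\]
The same computation gives the same value for $\E W(\zeta,\zeta')$. But $W$ is a polynomial that is homogeneous of degree $k$ in each argument, so \eqref{eq:tensor} implies $\E W(\zeta,\zeta')=c^{2-k}\E W(\xi,\xi')$. Hence $c=1$, contradicting (a).

(c) Here $\xi$ is a scalar, and $1,\xi$ form an orthonormal basis of all functions of $Y$. So $\xi^2=1+(\E\xi^3)\xi$, which gives $\E\xi^4-(\E\xi^3)^2=1$. The same holds for $\zeta$. By \eqref{eq:tensor} with $k=3,4$, however, $\E\zeta^4-(\E\zeta^3)^2=1/c$. This contradicts (a).

(d) Here $\zeta(j)=c^{-1/2}\xi(y)$, so \eqref{eq:gram} gives $1/q_j-1=(1/p_y-1)/c$. If $q_j=cp_y$, then $c=1$, contradicting (a).
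\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the four families}

By Theorem~\ref{thm:crit}, it suffices to find all solutions of \eqref{eq:E}. We first note that the matrix identity in (III) is equivalent to $(\mathrm M_2)$. Write any row vector as $z+sp$ with $z\in V$. The quadratic forms of the two sides of that identity take the values $\sum_jq_j\ell_j(z)^2+s^2$ and $c\sum_yp_ym_y(z)^2+s^2$. The identity in (IV) is $(\mathrm M_4)$.

\paragraph{Sufficiency} Cases (III) and (IV) give \eqref{eq:E} directly. In case (II), $q=p$ and $\ell_y=\lambda m_y$, so \eqref{eq:E} holds term by term. In case (I), we claim that $q_yF(\ell_y)=|\lambda|p_yF(m_y)$ for every $y$. If $e_y=0$, then $q_y=\lambda p_y$ and $\ell_y=m_y$, and the claim is clear. If $e_y>0$, both arguments lie where $F(u)=a|u|$. For $\lambda>0$ this follows from Lemma~\ref{lem:match}(b). For $\lambda<0$ every entry of $e$ is positive, so $F(u)=a|u|$ on all of $J$. In either case both sides equal $a|\lambda z_y|$.

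\paragraph{Necessity when every class is matched} By Lemma~\ref{lem:match}(a), assume $T=\lambda I+\one e$. Then $\ell_y=\mu_ym_y$ with $\mu_y=\lambda p_y/q_y$, and \eqref{eq:E} becomes
\[
\sum_y\phi_y(m_y(z))=0,\qquad\phi_y(u):=q_yF(\mu_yu)-cp_yF(u).
\]
Apply Lemma~\ref{lem:ridge}(a) with $\delta_y-\delta_{y'}$ and $\delta_y-\delta_{y''}$, where $y,y',y''$ are distinct. It shows that $\phi_y$ is affine on $J_y$. Since $\phi_y(u)=ap_y(|\lambda|-c)|u|+o(u)$, we get $a(|\lambda|-c)=0$ and $\phi_y\equiv0$. Therefore
\begin{equation}\label{eq:S}
S(\mu_yu)=\frac c{|\lambda|}\,S(u)\qquad(u\in J_y).
\end{equation}

Suppose $a>0$, so that $c=|\lambda|$. If $\lambda>0$ and $e_y>0$, Lemma~\ref{lem:match}(b) lets us iterate \eqref{eq:S}. This gives $S(u)=S(\mu_y^nu)\to a$ on $J_y$. If $\lambda<0$, all entries of $e$ are positive. The same iteration then applies to a rarest class, whose prior is at most $1/3$, and gives $S\equiv a$ on $J$. In both cases (I) holds.

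Suppose $a=0$. By \eqref{eq:S}, $S(\mu_yu)=S(\mu_{y'}u)$ for all $y,y'$ and all small $u$. All $\mu_y$ have the sign of $\lambda$. If two of them had ratio $\theta\in(0,1)$, then $S(u)=S(\theta^nu)\to0$ for all small $u$. So $F$ would vanish near $0$, contrary to our assumption on $f$. Hence $p_y/q_y$ is constant, which means $q=p$. It follows that $e=(1-\lambda)p$ and $\mu_y=\lambda$. Now $\phi_y\equiv0$ for a rarest class gives (II).

\paragraph{Necessity when some class $y_0$ is unmatched} In \eqref{eq:E}, combine the two terms of each matched pair. The result is an identity as in Lemma~\ref{lem:ridge}, in which the function attached to $m_{y_0}$ is $-cp_{y_0}F$. So $F$ is a polynomial on $J_{y_0}$.

\emph{Step 1: the degree.} If $K=3$, there are at most six forms, so the degree is at most $4$. Let $K\ge4$, and write $z_{y_0}=\sum_j\beta_j(zT)_j$ with $\beta_j=(T^{-1})_{j y_0}$. No $K-1$ of the $\beta_j$ are equal, since otherwise $y_0$ would be matched. Order the columns so that $\beta_1\le\dots\le\beta_K$. Then $\beta_1<\beta_{K-1}$ and $\beta_2<\beta_K$. For distinct $y',y''\ne y_0$, consider
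\[
\delta_{y_0}-\delta_{y'},\qquad\delta_{y_0}-\delta_{y''},\qquad(\delta_1-\delta_{K-1})T^{-1},\qquad(\delta_2-\delta_K)T^{-1}.
\]
The form $m_{y_0}$ is nonzero on all four vectors. Every other $m_y$ vanishes on one of the first two. Every $\ell_j$ vanishes on one of the last two, because $1,2,K-1,K$ are distinct. By Lemma~\ref{lem:ridge}(a), the degree is at most $3$.

\emph{Step 2: a single monomial.} Since $F\ge0=F(0)$, we can write $F(u)=\sum_{k\ge2}b_ku^k$ on $J_{y_0}$, and the lowest nonzero coefficient is positive and has even index. Identity $(\mathrm M_k)$ holds whenever $b_k\ne0$. If $b_2\ne0$, Lemma~\ref{lem:moment}(b) shows that all other coefficients vanish. If $b_2=0$, then $b_3=0$, and Step 1 leaves only $K=3$ and $F(u)=b_4u^4$. Thus $F(u)=bu^k$ on $J_{y_0}$ and $(\mathrm M_k)$ holds, where either $k=2$, or $k=4$ and $K=3$.

\emph{Step 3: extension to $J$.} Put $D(u):=F(u)-bu^k$, which vanishes near $0$. Let $y$ be a rarest class, so that $J_y=J$ and $p_y\le1/3$. If $y$ is unmatched, then $F$ is a polynomial on $J$, so $D=0$ on $J$. Otherwise $\ell_j=\mu m_y$ for some $j$. By Lemma~\ref{lem:ridge}(b), $q_jF(\mu u)-cp_yF(u)$ is a polynomial on $J$. Hence so is $q_jD(\mu u)-cp_yD(u)$. As the latter vanishes near $0$,
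\[
cp_yD(u)=q_jD(\mu u)\qquad(u\in J).
\]
Let $\gamma$ be as in Lemma~\ref{lem:match}(b). If $\gamma>0$, iterating until $\mu^nu\in J_{y_0}$ gives $D(u)=0$. If $\gamma=0$, then $\mu=1$, and $D=0$ on $J$ unless $q_j=cp_y$. For $k=2$, this equality is excluded by Lemma~\ref{lem:moment}(d). For $k=4$ and $K=3$, it would make the terms of $y$ and $j$ in \eqref{eq:E} cancel. At most four forms would remain, and Lemma~\ref{lem:ridge}(b) would bound the degree of $F$ on $J_{y_0}$ by $2$, a contradiction. Hence $F(u)=bu^k$ on $J$, and (III) or (IV) holds. \qed

\subsection{Proof of Corollary \ref{cor:never}}

Robustness implies \eqref{eq:E}, and hence $(\mathrm M_2)$, $(\mathrm M_3)$ and $(\mathrm M_4)$ with one constant. This contradicts Lemma~\ref{lem:moment}(b) or (c). For the six named divergences, $f''(v)$ is a positive multiple of
\[
v^{-1},\quad v^{-2},\quad\frac1{v(1+v)},\quad v^{-3/2},\quad v^{-3},\quad v^{-1}+v^{-2},
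\]
respectively. In each case $f''(1)>0$, $f'''(1)<0$ and $f''''(1)>0$. \qed

\subsection{Proof of Theorem \ref{thm:ratio}: the approximation factor}\label{app:ratio}

\paragraph{Lower bound for TV} The $\ell_1$ unit ball of $V$ is the convex hull of the vectors $(\delta_y-\delta_{y'})/2$, and $T$ maps $V$ onto itself. So the maximum of $\|zT\|_1/\|z\|_1$ on $V\setminus\{0\}$ is $\tau(T)$, and the minimum is $1/\tau(T^{-1})$. For TV, $\Phi(z)=\frac12\|z\|_1$ and $\Psi(z)=\frac12\|zT\|_1$. If $\nM_f(\tilde h)\ge\nM_f(h)$, then \eqref{eq:rep} gives
\[
\tau(T)M_f(\tilde h)\ge\nM_f(\tilde h)\ge\nM_f(h)\ge M_f(h)/\tau(T^{-1}).
\]

\paragraph{An upper bound for every $f$} Let $R:=\nG_0/G_0$. We claim that
\begin{equation}\label{eq:upper}
\rho_f(p,T)\le R(z')/R(z)\qquad\text{for all }z,z'\in\Omega\setminus\{0\}.
\end{equation}
Fix $\kappa>\nG_0(z')/\nG_0(z)$. Let $h$ be two-valued, with an output of probability $s$ and posterior $p+z'$. Let $\tilde h$ be two-valued, with an output of probability $\kappa s$ and posterior $p+z$. For small $s$, both can be realized on one feature space: let $X$ be the pair of their outputs, drawn independently given $Y$. By \eqref{eq:rare}, $\nM_f(\tilde h)>\nM_f(h)$ for small $s$, while $M_f(\tilde h)/M_f(h)\to\kappa G_0(z)/G_0(z')$. Letting $\kappa$ decrease to $\nG_0(z')/\nG_0(z)$ proves \eqref{eq:upper}.

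If $a>0$, then $R(tz)\to\|zT\|_1/\|z\|_1$ as $t\downarrow0$. So \eqref{eq:upper} gives $\rho_f(p,T)\le1/(\tau(T)\tau(T^{-1}))$. For TV this matches the lower bound.

\paragraph{A rare class} For any $K\ge2$, there is a row such that no column of $T$ is supported on that row alone. Otherwise each of the $K$ rows would have its own such column, and $T$ would be a permutation matrix. Number the classes so that this is row $1$. Put
\begin{equation}\label{eq:peps}
w:=\delta_1-\delta_2,\qquad p^\epsilon:=\Big(0,\frac1{K-1},\dots,\frac1{K-1}\Big)+\epsilon w,\qquad q^\epsilon:=p^\epsilon T .
\end{equation}
Since $T$ has no zero column, the choice of row $1$ ensures that every entry of $q^0$ is positive.

Now let $K\ge3$ and $a=0$, so that $R=\Psi/\Phi$. Use the prior $p^\epsilon$ with $\epsilon\downarrow0$. Fix $u>-1$ with $F(u)>0$, and take $z'=\epsilon uw$. Then $\Phi(z')\ge\epsilon F(u)$. On the other hand, $\Psi(z')=o(\epsilon)$, because $a=0$ and the entries of $q^\epsilon$ stay away from $0$. Thus $R(z')\to0$. For the fixed vector $z=(\delta_2-\delta_3)/(2K)$, both $\Phi(z)$ and $\Psi(z)$ have finite positive limits. By \eqref{eq:upper}, $\rho_f(p^\epsilon,T)\to0$. \qed

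\subsection{Proof of Theorem \ref{thm:free}: all priors}

\paragraph{Three or more classes} Sufficiency is Theorem~\ref{thm:main}(I). Conversely, suppose $D_f$ is $T$-robust. Theorem~\ref{thm:crit} gives $\rho_f(T)=1$, so $a>0$ by Theorem~\ref{thm:ratio}. Case (I) of Theorem~\ref{thm:main} must then hold for every prior. By Lemma~\ref{lem:match}(a), the column permutation and the vector $e$ depend only on $T$. Some $e_y$ is positive, since $T$ is not a permutation matrix. Letting $p_y\to0$ shows that $F(u)=a|u|$ for all $u>-1$.

\paragraph{Two classes: sufficiency} Here $V$ is spanned by $w=(1,-1)$, and $wT=\lambda w$ with $\lambda\ne0$. For $F(u)=b|u|^\alpha$,
\[
\Phi(tw)=b|t|^\alpha\big(p_1^{1-\alpha}+p_2^{1-\alpha}\big),\qquad\Psi(tw)=b|\lambda t|^\alpha\big(q_1^{1-\alpha}+q_2^{1-\alpha}\big).
\]
So \eqref{eq:E} holds for every $p$.

\paragraph{Two classes: necessity} Exchange the columns of $T$ if needed so that $\lambda>0$. Let $c_\epsilon$ be the constant in \eqref{eq:E} for the prior $p^\epsilon=(\epsilon,1-\epsilon)$ of \eqref{eq:peps}. Put $N(\epsilon):=\epsilon c_\epsilon$, $\hat F(u):=F(u)+a|u|$, and
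\[
H_\epsilon(t):=\lambda|t|\big[S(\lambda t/q_1^\epsilon)+S(-\lambda t/q_2^\epsilon)\big].
\]
For $\epsilon>0$ this is $\Psi(tw)$ at the prior $p^\epsilon$. Since $q^0$ is positive, $H_0$ is also defined near $0$. For fixed $u>-1$, identity \eqref{eq:E} at $z=\epsilon uw$ gives
\[
\frac{H_\epsilon(\epsilon u)}{N(\epsilon)}=F(u)+\frac{1-\epsilon}\epsilon F\Big(\frac{-\epsilon u}{1-\epsilon}\Big)\longrightarrow\hat F(u)\qquad(\epsilon\downarrow0).
\]
Fix $\theta>1$ with $\theta u>-1$. For small $\epsilon$ we have $\theta^{-1}\le q_j^\epsilon/q_j^0\le\theta$, so the monotonicity of $S$ along rays gives
\[
\theta H_\epsilon(\epsilon u/\theta)\le H_0(\epsilon u)\le H_\epsilon(\epsilon\theta u)/\theta .
\]
Divide by $N(\epsilon)$, let $\epsilon\downarrow0$, and then let $\theta\downarrow1$. We obtain
\begin{equation}\label{eq:rv}
H_0(\epsilon u)/N(\epsilon)\longrightarrow\hat F(u)\qquad\text{for every }u>-1 .
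\end{equation}

We now apply Karamata's argument. Choose $u_0$ on a side of $0$ where $F$ is everywhere positive. For $s\in(0,1]$, write
\[
\frac{H_0(\epsilon su)}{N(\epsilon)}=\frac{N(\epsilon s)}{N(\epsilon)}\cdot\frac{H_0(\epsilon su)}{N(\epsilon s)} .
\]
With $u=u_0$, \eqref{eq:rv} shows that $N(\epsilon s)/N(\epsilon)\to\nu(s):=\hat F(su_0)/\hat F(u_0)$. With general $u$, it then shows that $\hat F(su)=\nu(s)\hat F(u)$. So $\nu$ is positive, continuous and multiplicative on $(0,1]$, and hence $\nu(s)=s^\alpha$ for some $\alpha$. It follows that $\hat F(u)=Au^\alpha$ for $u>0$ and $\hat F(u)=B|u|^\alpha$ for $u<0$, with $A,B\ge0$ not both zero.

If $a>0$, then $\hat F(u)=2a|u|+o(u)$ forces $\alpha=1$ and $A=B=2a$, so $F(u)=a|u|$. If $a=0$, then $F=\hat F$ and $\alpha>1$. For any prior and small $t>0$,
\[
\frac{\Phi(tw)}{\Phi(-tw)}=\frac{A\,(p_1/p_2)^{1-\alpha}+B}{B\,(p_1/p_2)^{1-\alpha}+A}.
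\]
The same formula holds for $\Psi$ with $q$ in place of $p$, and \eqref{eq:E} says that the two ratios agree. If $A\ne B$, the right side is an injective function of $p_1/p_2$. Then $pT=p$ for every $p$, so $T=I$, which we excluded. Hence $A=B$. \qed

\subsection{Proof of Corollary \ref{cor:sparse}: sparse noise}

Put $\sigma:=1-\epsilon_1-\epsilon_2\in(0,1)$. The matrices $T$ and $T^{-1}$ are block diagonal with at least two blocks, equal respectively to
\[
\begin{pmatrix}1-\epsilon_1&\epsilon_1\\ \epsilon_2&1-\epsilon_2\end{pmatrix}\qquad\text{and}\qquad\frac1\sigma\begin{pmatrix}1-\epsilon_2&-\epsilon_1\\-\epsilon_2&1-\epsilon_1\end{pmatrix}.
\]
Half the $\ell_1$ distance between two rows of $T$ is $\sigma$ within a block and $1$ across blocks. For $T^{-1}$ it is $1/\sigma$ within a block, and its maximum across blocks is $(1+|\epsilon_1-\epsilon_2|)/\sigma$. Theorem~\ref{thm:ratio} now gives the stated factor.

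The rows of a uniform off-diagonal matrix are equidistant, also after a column permutation. So cases (I) and (II) of Theorem~\ref{thm:main} are impossible, and (IV) requires $K=3$. To exclude (III), choose a nonzero $z\in V$ for which $z_y/p_y$ is constant on each pair. Then $\ell_y(z)=m_y(z)$ for every $y$, and each pair has the same mass under $p$ and $q$. Thus $(\mathrm M_2)$ could hold only with $c=1$, contradicting Lemma~\ref{lem:moment}(a). \qed

\end{document}
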